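# A Short Derivation of the Bias of Multivariate Wavelet Ridges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lilly and Olhede found that the wavelet ridge of a modulated multivariate oscillation lies close to its instantaneous frequency curve, and gave the leading errors in the ridge position, the estimated signal, and the estimated frequency. All three formulas are derived here from one three-term expression and the mean value theorem. The argument also shows that the ridge is a locally unique, nondegenerate maximum. As in the original, the stability level of the signal is a small parameter, the wavelet is analytic, real in the frequency domain and not too long, and truncation residuals are carried in the formulas. Two conditions left tacit there are made explicit: the residuals must be small, and the third and fourth derivatives of the wavelet near its peak must be controlled by the second. The first is verified under smoothness and moment assumptions, and an example shows that the second cannot be dropped.

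## I. Introduction

A drifting ocean float or a three-component seismometer records one oscillation on several channels at once. Such an oscillation can be extracted by following, through time, the scale at which the norm of its wavelet transform peaks. The wavelet averages over a finite duration, so the result is biased even without noise, and the form of this bias guides the choice of wavelet.

For one channel, the ridge method goes back to Delprat *et al.* [1], with error bounds given by Mallat [2]. The time-varying form of the bias was found by Lilly and Olhede [3] and tested numerically in [4]. Smoothness of ridges has been treated with the implicit function theorem in [5], and the effect of noise in [6]. For several channels, the position and bias of the ridge were found by Lilly and Olhede [7], and we know of no other derivation. Theirs uses a second local expansion for the derivative of the signal, a bound on the chirp rate, separate series for the time and scale derivatives of the transform, and products and quotients of these series.

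This paper reaches the same formulas without those steps. The signal model and the formulas belong to [7], but no result of [3] or [7] is used in the proof. The simplification comes from freezing the demodulation frequency at the time of interest. The transform and its demodulated time derivative are then the same three-term expression, up to a shift of index and a residual. The transform power is concave in scale, and its maximum is located by one Newton step, the standard device for perturbing a nondegenerate maximum.

Our result is asymptotic in the stability level, and it concerns a noise-free signal and an analytic wavelet with a real Fourier transform. It requires small residuals and a bound on a *shape factor* of the wavelet. Both requirements are used tacitly in [7], as explained in Section IV-C.

Section II fixes notation. Section III introduces the three-term expression, and Section IV states and proves the theorem. Section V applies it to the generalized Morse wavelets. Two appendices, which the proof does not need, bound the residuals and show that the shape factor must be restricted.

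## II. Background

This section puts the signal and the wavelet in dimensionless form. Unless stated otherwise, $O(\cdot)$ denotes a scalar or vector whose norm is at most an absolute constant times the argument.

### A. The Signal

Let $\mathbf x(t)$ be a real, square-integrable signal with $N$ channels. Its *analytic part* $\mathbf x_+$ is obtained by doubling its spectrum at positive frequencies and deleting it at negative ones. On an interval $T$, assume that $\mathbf x_+$ is nonzero and three times differentiable, and that the *joint instantaneous frequency*

$$\omega_{\mathbf x}(t)\equiv\frac{\Im\{\mathbf x_+^H(t)\,\mathbf x_+'(t)\}}{\|\mathbf x_+(t)\|^2}\tag{1}$$

is positive. Fix $t\in T$, write $\omega=\omega_{\mathbf x}(t)$, and define the *envelope* and its derivatives by

$$\mathbf y(\tau)\equiv e^{-i\tau}\,\frac{\mathbf x_+(t+\tau/\omega)}{\|\mathbf x_+(t)\|},\qquad \mathbf a_p\equiv\mathbf y^{(p)}(0).\tag{2}$$

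The deviation vectors of [7] are $\widetilde{\mathbf x}_p=\omega^p\|\mathbf x_+\|\,\mathbf a_p$, and the *joint instantaneous curvature* is $\xi_{\mathbf x}=\omega^2\|\mathbf a_2\|$. Since $\mathbf a_1=(\mathbf x_+'-i\omega\mathbf x_+)/(\omega\|\mathbf x_+\|)$, definition (1) gives

$$\|\mathbf a_0\|=1,\qquad \Im\{\mathbf a_0^H\mathbf a_1\}=0.\tag{3}$$

We assume that, for some $0<\delta\le 1/4$,

$$\|\mathbf a_p\|\le p!\,\delta^p,\qquad p=1,2,3.\tag{4}$$

A modulated multivariate oscillation in the sense of [7] satisfies (4) with $\delta$ equal to its *local stability level*. The case $p=3$ is the bound placed there on the cubic Taylor remainder, taken relative to $|\tau|^3$.

### B. The Wavelet Ridge

Let $\psi$ be a square-integrable wavelet whose Fourier transform $\Psi$ is real, vanishes at negative frequencies, and attains its largest modulus at $\omega_\psi$, with $\Psi(\omega_\psi)=2$. The transform

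$$\mathbf w(t,s)\equiv\int\frac1s\,\psi^*\!\left(\frac{t'-t}{s}\right)\mathbf x(t')\,dt'\tag{5}$$

is assumed twice continuously differentiable. A *ridge point* is a scale $\widehat s$ at which

$$\partial_s\|\mathbf w\|=0,\qquad\partial_s^2\|\mathbf w\|<0.\tag{6}$$

The signal and its frequency are estimated there by

$$\widehat{\mathbf x}\equiv\mathbf w(t,\widehat s),\qquad\widehat\omega\equiv\frac{\Im\{\mathbf w^H\partial_t\mathbf w\}}{\|\mathbf w\|^2}(t,\widehat s).\tag{7}$$

We measure scale by $u\equiv s\omega/\omega_\psi$, so that $u=1$ on the instantaneous frequency curve, and we set

$$G(u)\equiv\tfrac12\Psi(\omega_\psi u),\qquad P^2\equiv-G''(1).\tag{8}$$

Thus $G(1)=1$ and $G'(1)=0$. We assume that the *duration* $P$ is positive and that $G$ has four continuous derivatives on the *band* $|u-1|\le\delta$.

## III. The Transform Near the Instantaneous Frequency Curve

In this section the transform is reduced to an explicit function of $u$, whose first two derivatives are then found.

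### A. Constraints on the Wavelet

Apart from $P$, the errors will depend on the wavelet through the *shape factor*

$$K\equiv1+P^{-2}\max_{|u-1|\le\delta}\left(|G'''(u)|+\delta\,|G''''(u)|\right).\tag{9}$$

For a fixed wavelet, $K$ stays bounded as $\delta\to0$.

In [7] the wavelet may lengthen as $\delta$ decreases. It is represented there by its Taylor series about the peak, subject to the *suitability criteria*

$$|G^{(p)}(1)|\le p!\,\delta^{-\lfloor p/2\rfloor},\qquad p\ge2.\tag{10}$$

These give $P^2\delta\le2$. Summing the series, they also give on the band

$$|G^{(j)}(u)|\le\delta^{-j}\sum_{p\ge j}p^j\delta^{\lceil p/2\rceil}=O\big(\delta^{-\lfloor j/2\rfloor}\big),\qquad j=2,3,4.\tag{11}$$

Hence $KP^2=O(1/\delta)$, and $K$ is again bounded when $P^2$ is comparable to $1/\delta$. The theorem below covers both situations and does not require (10).

### B. A Three-Term Model

With $\partial_t$ taken at fixed $s$, define

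$$\mathbf v_0(u)\equiv\frac{\mathbf w}{\|\mathbf x_+\|},\qquad\mathbf v_1(u)\equiv\frac{\omega^{-1}\partial_t\mathbf w-i\mathbf w}{\|\mathbf x_+\|}.\tag{12}$$

As in time-frequency reassignment [8], the frequency estimate is then a correction to a reference frequency:

$$\frac{\widehat\omega}{\omega}=1+\frac{\Im\{\mathbf v_0^H\mathbf v_1\}}{\|\mathbf v_0\|^2}\quad\text{at the ridge.}\tag{13}$$

For $p=0,1$ we define a *model* and a *residual* by

$$\mathbf m_p(u)\equiv G(u)\,\mathbf a_p-iuG'(u)\,\mathbf a_{p+1}-\tfrac12u^2G''(u)\,\mathbf a_{p+2},\qquad\mathbf r_p\equiv\mathbf v_p-\mathbf m_p.\tag{14}$$

The model arises as follows. Because $\psi$ is analytic, $\mathbf x$ may be replaced by $\mathbf x_+/2$ in (5), so that

$$\mathbf v_0(u)=\int k_u(\tau)\,\mathbf y(\tau)\,d\tau,\qquad k_u(\tau)\equiv\frac{e^{i\tau}}{2u\omega_\psi}\,\psi^*\!\left(\frac{\tau}{u\omega_\psi}\right).\tag{15}$$

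For a smooth envelope, $\mathbf v_1$ is the same integral with $\mathbf y'$ in place of $\mathbf y$. If $\tau^2\psi(\tau)$ is integrable, differentiating $\int k_u(\tau)e^{i(\nu-1)\tau}d\tau=G(u\nu)$ at $\nu=1$ gives

$$\int\tau^jk_u(\tau)\,d\tau=(-iu)^jG^{(j)}(u),\qquad j=0,1,2.\tag{16}$$

Thus $\mathbf m_p$ results from replacing $\mathbf y^{(p)}$ by its quadratic Taylor polynomial. In particular, $\|\mathbf x_+\|\,\mathbf r_0$ is exactly the residual called $\Delta\mathbf w$ in [7].

### C. Derivatives of the Model

**Lemma 1.** *Assume (4) and $K\delta\le1$. For $p=0,1$ and $u$ in the band,*

$$\mathbf m_p(1)=\mathbf a_p+\tfrac12P^2\mathbf a_{p+2},\tag{17}$$

$$\mathbf m_p'(1)=iP^2\mathbf a_{p+1}+\left[P^2-\tfrac12G'''(1)\right]\mathbf a_{p+2},\tag{18}$$

$$\mathbf m_p''(u)=-P^2\left[\mathbf a_p+O(K\delta^{p+1})\right],\tag{19}$$

$$\mathbf m_p'(u)=O(P^2\delta^{p+1}).\tag{20}$$

*Proof.* Differentiating (14) gives

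$$\begin{aligned}\mathbf m_p'&=G'\mathbf a_p-i(G'+uG'')\,\mathbf a_{p+1}-(uG''+\tfrac12u^2G''')\,\mathbf a_{p+2},\\ \mathbf m_p''&=G''\mathbf a_p-i(2G''+uG''')\,\mathbf a_{p+1}-(G''+2uG'''+\tfrac12u^2G'''')\,\mathbf a_{p+2}.\end{aligned}\tag{21}$$

Setting $u=1$ yields (17) and (18). By (9), $|G'''|\le KP^2$ and $|G''''|\le KP^2/\delta$ on the band, and so $G''=-P^2[1+O(K\delta)]$. Inserting these bounds and (4) in (21) gives (19). Finally, $\mathbf m_p'(1)=O(P^2\delta^{p+1})$ and $\mathbf m_p''=O(P^2\delta^p)$, which give (20) because $|u-1|\le\delta$. ∎

## IV. The Bias of the Ridge Estimates

We now state the main result, prove it, and compare it with [7].

### A. Statement of the Result

The residual is measured by

$$\rho(u)\equiv\delta\,\|\mathbf r_0(u)\|+P^{-2}\|\mathbf r_0'(u)\|,\qquad\eta(u)\equiv K\delta^2+\rho(u),\tag{22}$$

and the leading displacement of the ridge will be

$$D\equiv\left[1-\frac{G'''(1)}{2P^2}\right]\Re\{\mathbf a_0^H\mathbf a_2\}-\tfrac12P^2\,\Im\{\mathbf a_2^H\mathbf a_1\}.\tag{23}$$

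**Theorem 1.** *There is an absolute constant $0<c<1$ with the following property. In the setting of Section II, assume (4) and $P^2\delta\le2$. Suppose that, for some $0<h\le\delta$,*

$$\eta(u)\le ch\quad\text{and}\quad\|\mathbf r_0''(u)\|\le cP^2\qquad\text{for }|u-1|\le h.\tag{24}$$

*Then this interval contains exactly one ridge point $\widehat u$, and*

$$\widehat u-1=D+O(K^2\delta^3+\rho)=O(\eta),\tag{25}$$

$$\frac{\widehat{\mathbf x}}{\|\mathbf x_+\|}=\mathbf a_0+\tfrac12P^2\mathbf a_2+\mathbf r_0(1)+O(P^2\delta\,\eta),\tag{26}$$

$$\frac{\widehat\omega}{\omega}=1+\tfrac12P^2\,\Im\{\mathbf a_0^H\mathbf a_3+\mathbf a_2^H\mathbf a_1\}+O\big(P^2\delta^2\eta+\delta\|\mathbf r_0\|+\|\mathbf r_1\|\big),\tag{27}$$

*with the error terms evaluated at $\widehat u$. If the assumptions hold for all $t\in T$ with the same $\delta$ and $h$, these points form a continuously differentiable ridge curve.*

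### B. Derivation

Since $h\le\delta$, assumption (24) gives $\delta\le K\delta\le c$, $\|\mathbf r_0\|\le c$, and $\|\mathbf r_0'\|\le cP^2\delta$. In particular Lemma 1 applies. No implied constant below depends on $c$, which is taken sufficiently small. Put $F\equiv\frac12\|\mathbf m_0\|^2$ and $Q\equiv\frac12\|\mathbf v_0\|^2$.

*1) Concavity.* From (17), (20), and $P^2\delta\le2$ we have $\mathbf m_0=\mathbf a_0+O(\delta)$ and $\|\mathbf m_0'\|^2=O(P^2\delta)$. With (19), this gives

$$F''=\|\mathbf m_0'\|^2+\Re\{\mathbf m_0^H\mathbf m_0''\}=-P^2[1+O(K\delta)].\tag{28}$$

Adding the residual, we have

$$\mathbf v_0=\mathbf a_0+O(c),\qquad\mathbf v_0'=O(P^2\delta),\qquad\mathbf v_0''=-P^2[\mathbf a_0+O(c)],$$

and the same calculation gives $Q''=-P^2[1+O(c)]<0$. As $\|\mathbf v_0\|\ge1/2$, the ridge points in the interval are exactly the zeros of $Q'$, and there is at most one.

*2) Position.* Insert (17) and (18) in $F'=\Re\{\mathbf m_0^H\mathbf m_0'\}$. Of the four products, $\Re\{iP^2\mathbf a_0^H\mathbf a_1\}$ vanishes by (3), the one containing $\|\mathbf a_2\|^2$ is $O(KP^4\delta^4)$, and the other two sum to $P^2D$. Therefore

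$$F'(1)=P^2[D+O(K\delta^3)],\qquad D=O(K\delta^2).$$

Also $Q'-F'=\Re\{\mathbf r_0^H\mathbf m_0'+\mathbf v_0^H\mathbf r_0'\}=O(P^2\rho)$. By (28) and the mean value theorem,

$$P^{-2}Q'(u)=D-(u-1)[1+O(K\delta)]+O\big(K\delta^3+\rho(u)\big).\tag{29}$$

At $u=1\pm h$ the right-hand side is $\mp h[1+O(c)]$, so $Q'$ has a zero $\widehat u$ strictly between these points. Setting (29) to zero gives first $\widehat u-1=O(\eta)$, and then (25).

*3) Signal.* Since $\mathbf v_0'=O(P^2\delta)$, we have $\mathbf v_0(\widehat u)=\mathbf v_0(1)+O(P^2\delta\eta)$. By (17), this is (26).

*4) Frequency.* By (20), $\mathbf v_p(\widehat u)=\mathbf m_p(1)+O(P^2\delta^{p+1}\eta+\|\mathbf r_p\|)$. Since $\mathbf v_0=O(1)$ and $\mathbf m_1(1)=O(\delta)$,

$$\Im\{\mathbf v_0^H\mathbf v_1\}=\Im\{\mathbf m_0^H(1)\,\mathbf m_1(1)\}+O\big(P^2\delta^2\eta+\delta\|\mathbf r_0\|+\|\mathbf r_1\|\big).$$

By (17) and (3), the first term on the right is

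$$\tfrac12P^2\,\Im\{\mathbf a_0^H\mathbf a_3+\mathbf a_2^H\mathbf a_1\}+O(P^4\delta^5).$$

This is $O(P^2\delta^3)$, so dividing it by $\|\mathbf v_0\|^2=1+O(\delta+\|\mathbf r_0\|)$ changes it by $O(P^2\delta^4+\delta\|\mathbf r_0\|)$. Both $P^4\delta^5$ and $P^2\delta^4$ are $O(P^2\delta^2\eta)$, and (27) follows from (13).

*5) Continuity.* Since $Q''\ne0$, the implicit function theorem gives a continuously differentiable branch of zeros of $\partial_s\|\mathbf w\|^2$ through each ridge point, as in [5], [6]. At nearby times this branch remains within $|u-1|<h$, because $\omega_{\mathbf x}$ is continuous. By uniqueness it coincides with $\widehat s(t)$. ∎

### C. The Original Formulas

Suppose that $K\le K_0$ and $\delta\le c/(2K_0)$, and take $h=2K_0\delta^2/c$. Then (24) holds provided that $\rho\le K_0\delta^2$ and $\|\mathbf r_0''\|\le cP^2$ for $|u-1|\le h$. With constants depending on $K_0$, and using $P^2\delta\le2$, Theorem 1 reads

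$$\widehat s=\frac{\omega_\psi}{\omega}\left[1+D+O(\delta^3+\rho)\right]=\frac{\omega_\psi}{\omega}\left[1+O(\delta^2)\right],\tag{30}$$

$$\widehat{\mathbf x}=\mathbf x_++\tfrac12P^2\,\frac{\widetilde{\mathbf x}_2}{\omega^2}+\Delta\mathbf w(t,\omega_\psi/\omega)+O(\delta^2\|\mathbf x_+\|),\tag{31}$$

$$\frac{\widehat\omega}{\omega}=1-\tfrac12P^2\,\frac{\Im\{\widetilde{\mathbf x}_1^H\widetilde{\mathbf x}_2-\mathbf x_+^H\widetilde{\mathbf x}_3\}}{\omega^3\|\mathbf x_+\|^2}+O\big(\delta^3+\delta\|\mathbf r_0\|+\|\mathbf r_1\|\big).\tag{32}$$

These are the results of [7, Section IV-E and Appendices C and D]. In particular, the leading bias has relative size $\frac12P^2\xi_{\mathbf x}/\omega^2$. After division by $\|\mathbf x_+\|$, the residuals that [7] attaches to the scale and time derivatives are $u\mathbf r_0'+O(KP^2\delta^3)$ and $i\mathbf r_0+\mathbf r_1+O(KP^2\delta^4)$. These differences are absorbed by the stated errors.

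The intermediate expansion of [7, Section IV-D] also follows. Under (10), the bounds (11) and (21) give $\mathbf m_0'(1)=iP^2\mathbf a_1+O(\delta)$ and $\mathbf m_0''=O(1/\delta)$. For $u-1=O(\delta^2)$, Taylor's theorem then yields

$$\mathbf v_0(u)=\mathbf a_0+\tfrac12P^2\mathbf a_2+i(u-1)P^2\mathbf a_1+\mathbf r_0(u)+O(\delta^3).$$

This step also applies to complex $\Psi$ with $G'(1)=0$, on conjugating $\Psi$ in (8).

Three of our assumptions are not listed in [7].

- *The bound on $K$.* In solving the ridge equation, [7] divides an $O(\delta^2)$ error by $G''(1)$ and obtains $O(\delta^3)$. This presumes that $P^2$ is comparable to $1/\delta$, and then $K$ is bounded by (11). Appendix B shows that (10) alone does not ensure a ridge within $O(\delta^2)$.
- *The bound on $\rho$.* The second form of (30) is obtained in [7] by neglecting the residuals in the first. Our bound says how small they must be.
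- *The bound on $\mathbf r_0''$.* Only the first condition in (6) is checked in [7]. We use this bound solely for the second condition, uniqueness, and continuity. Without it, the sign change in (29) still gives a local maximum satisfying (25)–(27).

## V. Application

The generalized Morse wavelets [9] have $G=e^{\beta\varphi}$, where $\varphi(u)=\ln u-(u^\gamma-1)/\gamma$. For these, $P^2=\beta\gamma$ and $G'''(1)=(3-\gamma)P^2$.

Fix $\gamma$, and let $\beta\ge1$ with $\beta\gamma\le2/\delta$. On the band, $\varphi\le0$ and $\beta\varphi'=O(1)$, so the chain rule gives $G'''=O(\beta)$ and $G''''=O(\beta^2)$, with constants depending on $\gamma$. Thus $K$ is bounded over this whole range of durations.

Now fix $\beta>2$ as well, and choose $2<\alpha\le3$ with $\alpha<\beta$. The wavelet decays as $|\tau|^{-\beta-1}$ [9]. The functions $\tau\psi'$ and $\tau^2\psi''$ decay at least as fast, being combinations of Morse wavelets of orders $\beta$, $\beta+\gamma$, and $\beta+2\gamma$. Condition (34) of Appendix A therefore holds.

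Suppose that, in addition to (4), the envelope is bounded and $\|\mathbf y'''\|\le6\delta^3$ for $|\tau|\le1/\delta$. By Appendix A, all residuals are then $O(\delta^\alpha)$. For small $\delta$, Theorem 1 gives

$$\widehat u=1+\tfrac12(\gamma-1)\,\Re\{\mathbf a_0^H\mathbf a_2\}+O(\delta^\alpha),\qquad\frac{\widehat{\mathbf x}}{\|\mathbf x_+\|}=\mathbf a_0+\tfrac12\beta\gamma\,\mathbf a_2+O(\delta^\alpha).$$

The constants and the threshold for $\delta$ depend on $\beta$, $\gamma$, $\alpha$, and the bound on $\|\mathbf y\|$.

## VI. Conclusion

Under the assumptions of Theorem 1, the multivariate ridge formulas follow from the value, slope, and second derivative of the model (14). The definition of the joint instantaneous frequency makes $\mathbf a_0^H\mathbf a_1$ real. This removes the first-order term from the slope of the power and from the frequency estimate, and leaves the curvature as the leading source of bias in the signal.

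## Appendix A: The Size of the Residuals

In [7] the residuals are referred to the univariate analysis of [3]. Here they are bounded directly by absolute moments of the wavelet, as is usual in this subject [2], [10].

Let $\mathbf e(\tau)\equiv\mathbf y(\tau)-\mathbf a_0-\mathbf a_1\tau-\frac12\mathbf a_2\tau^2$. Suppose that $\psi$ is twice continuously differentiable and that, for some $2<\alpha\le3$, all $\tau$, and all $u$ in the band,

$$\|\mathbf e(\tau)\|\le B\,|\delta\tau|^\alpha,\tag{33}$$

$$\int\left(1+\frac{|\tau|}{P}\right)^{\alpha}\left(|k_u|+\frac{|\partial_uk_u|}{P}+\frac{|\partial_u^2k_u|}{P^2}+P\,|\partial_\tau k_u|\right)d\tau\le M.\tag{34}$$

**Proposition 1.** *Assume (4), $K\delta\le1$, (33), and (34). Then on the band, for $j=0,1,2$,*

$$\|\mathbf r_0^{(j)}\|\le BMP^j(P\delta)^\alpha,\qquad\|\mathbf r_1\|\le BMP^{-1}(P\delta)^\alpha+O(P^2\delta^3).$$

*Proof.* By (15) and (16), $\mathbf r_0=\int k_u\mathbf e\,d\tau$. Differentiating under the integral, as (33), (34), and Fubini's theorem permit, gives the first bound.

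Shifting $t$ by $\sigma/\omega$ turns $\mathbf v_0$ into $e^{i\sigma}\int k_u(\tau-\sigma)\mathbf y(\tau)\,d\tau$. Hence $\mathbf v_1=-\int(\partial_\tau k_u)\,\mathbf y\,d\tau$. Integrating the polynomial part of $\mathbf y$ by parts and using (16), we find

$$\mathbf r_1=-\int(\partial_\tau k_u)\,\mathbf e\,d\tau+\tfrac12u^2G''(u)\,\mathbf a_3,$$

which gives the second bound. ∎

Let $B$, $M$, and $K$ be bounded, with $P^2\delta\le2$. If $\alpha=3$, or if the wavelet is fixed, the proposition gives $\rho=O(\delta^2)$ and $\|\mathbf r_0''\|/P^2\to0$ as $\delta\to0$. The residual assumptions of Section IV-C then hold for small $\delta$, and $\widehat\omega=\omega[1+O(\delta^2)]$. The explicit terms in (30) and (32) may still be no larger than these residual bounds, which is why the residuals are kept in the formulas.

Condition (33) holds with $B=3+\sup\|\mathbf y\|$ if $\|\mathbf y'''\|\le6\delta^3$ for $|\tau|\le1/\delta$. Within that range it is Taylor's inequality, and outside it one bounds the four terms of $\mathbf e$ separately using (4).

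Condition (34) also admits long wavelets. Take $G(u)=g(P(u-1))$ with $1\le P^2\le2/\delta$, where $g$ is a fixed smooth even bump supported in $(-1,1)$, with peak $g(0)=1$ and $g''(0)=-1$. If $\check g$ is its inverse Fourier transform, then

$$k_u(\tau)=(uP)^{-1}\,\check g\big(\tau/(uP)\big)\,e^{i\tau(1-1/u)}.$$

Substituting $\tau=P\sigma$ gives (34) with $\alpha=3$ and $M$ independent of $P$. Since $g'''(0)=0$, the shape factor is $1+O(P^2\delta)$ and is also bounded.

## Appendix B: A Suitable Wavelet Without a Nearby Ridge

Let $\delta$ be small and $\omega_\psi=1$. On the band, take

$$G(u)=1-\tfrac12(u-1)^2-\delta^{-2}(u-1)^4.$$

Extend $G$ smoothly, with compact support in $(0,\infty)$ and $|G|<1$ for $u\ne1$. This wavelet has $P=1$ and satisfies (10), but $K$ is of order $1/\delta$.

Let $b$ be a real, even Schwartz function with $b(0)=1$ and spectrum in $[-1,1]$. For $0<\lambda<1$, the one-channel signal

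$$x_+(t)=e^{it}\left(1+\tfrac14\delta^2t^2\right)b(\lambda t)$$

is analytic and square-integrable, with instantaneous frequency $1$ near $t=0$. At $t=0$ we have $a_1=a_3=0$, and $a_2\to\delta^2/2$ as $\lambda\to0$. For small $\lambda$, its stability level on a short interval about $t=0$ is therefore at most $\delta$.

As $\lambda\to0$, the remainder $e(\tau)$ tends to zero pointwise and is dominated by a multiple of $1+\tau^2$. Since $\psi$ is a Schwartz function, $r_0$ and its first two derivatives tend to zero uniformly on the band. So $v_0$ converges, with two derivatives, to the positive function $G-\frac14\delta^2u^2G''$. The second derivative of this function is

$$5-12\,(u-1)^2/\delta^2+O(\delta),$$

which is positive for $|u-1|\le\delta/2$. Thus, for small $\lambda$, there is no ridge point within $\delta/2$ of the instantaneous frequency curve, although the suitability criteria hold and the residual is arbitrarily small.
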